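# Regularized Data Participation without Payments: The Price of Stability of Collaborative Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative normal mean estimation, $m$ strategic clients collect costly samples and exchange them through a server that can neither make payments nor verify the data. Chen, Zhu and Kandasamy gave a mechanism with a Nash equilibrium (NE) whose total loss is at most twice the optimum, leaving the best possible ratio open. We show that this ratio tends to one, and that for a scalar mean it equals $1+\Theta(1/\log m)$ whenever the optimal dataset size per client is at least $8\ln m$. Our mechanism can be viewed as steering a merely monotone data participation game with a vanishing regularizer. The server enforces such a regularizer by clipping the federated average to a window around each client's report. For large $m$ the regularized game is strongly monotone, and NE-seeking updates of the dataset sizes converge linearly to the welfare-optimal sizes. The matching lower bound holds for every mechanism and every equilibrium. Furthermore, in dimension at least six and for large $m$, the gain from Stein shrinkage pays for the regularizer, and the ratio is exactly one.

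## 1 Introduction

Federated learning (FL) allows clients to obtain better models than their own data would support. Because data are costly, each client would prefer the others to collect them [3]. The server can reward large contributions with better models, but a client can then submit fabricated data and discard them after receiving the reward. Collaborative normal mean estimation [2] isolates this difficulty. Each client chooses how much to collect, what to submit, and how to use the server's reply, and no money changes hands. This model raises three questions. (Q1) Can the server sustain a truthful NE whose total loss is close to the optimum? (Q2) Can the clients reach it by adjusting their dataset sizes? (Q3) How much loss is unavoidable, whatever the mechanism?

Regarding (Q1), efficient participation can be induced with payments [4, 5]; see [10] for recent work with heterogeneous data. Without payments, it can be encouraged by degrading a client's model when contributions are verifiable [6]. For unverifiable data, [2] and [7] add noise that grows with a client's disagreement with the others. The mechanism of [2] is within a factor 2 of the optimum. The same paper obtains ratios near one only in restricted games, in which clients cannot fabricate data or must accept the server's estimate. Later work treats unequal costs [8] and truthfulness beyond Gaussian data [9]. To our knowledge, 2 remains the best guarantee for the unrestricted game.

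Regarding (Q2), Maleki, Raghavan and Yousefian [1] couple federated averaging with projected NE-seeking updates of the dataset sizes. When the participation game is merely monotone, they replace payments by a vanishing regularizer, building on [11]. The loss that our mechanism imposes resembles this regularizer but differs in two ways. In [1] the regularizer is part of a prescribed update, whereas here it must be a loss that a client cannot evade. It must also be steep as well as small, because every equilibrium of our unregularized game is inefficient.

Regarding (Q3), the lower bound in [8] relies on unequal costs. We know of no lower bound above one for the model of [2].

**Contributions.** (i) We introduce a deterministic clipping mechanism with an exact truthful NE. Its ratio is below $3/2$ for all $m\ge2$ and at most $1+(1+o(1))/(2\ln m)$. For large $m$, the update of [1] converges linearly to its dataset sizes. (ii) For a scalar mean, we prove the lower bound $1+\Omega(1/\ln m)$ for all mechanisms. Among equilibria with unbiased estimators, the constant $1/2$ is also optimal. (iii) In dimension $d\ge6$, we give a randomized variant with ratio exactly one for all large $m$.

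Several of our tools are classical. Punishing only in the Gaussian tail goes back to Mirrlees [12]. As in [2], we verify equilibria using increasingly diffuse priors. The lower bound uses sample amplification [14] and the differential inequality of Hodges and Lehmann [13]. Part (iii) uses the James–Stein estimator [15] and Brown's identities [16], and is related to results of Strawderman [17] and Bickel [18].

**Notation.** The Euclidean norm is $\|\cdot\|$, the projection onto $K$ is $\Pi_K$, and $*$ denotes convolution. We write $\mathsf N$ for normal laws, and $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The letter $C$ denotes absolute constants.

## 2 Problem formulation

### 2.1 Estimation game

There are $m\ge2$ clients and an unknown mean $\mu\in\mathbb R^d$. Samples are independent draws from $\mathsf N(\mu,\sigma^2I)$ and cost $c$ each, where $\sigma$ and $c$ are known. A *mechanism* is a public, possibly randomized rule that maps the submitted datasets to one message per client. A *strategy* of client $i$ has three parts:

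- an integer $N_i\ge0$, the number of samples collected;
- a rule that turns these samples into a submitted dataset of any finite size;
- an estimator $h_i$, which may use the true samples, the submission and the message.

The last two parts may use private randomness. Following [2], the loss of client $i$ is

$$l_i\triangleq\sup_{\mu\in\mathbb R^d}\mathbb E_\mu\|h_i-\mu\|^2+cN_i. \tag{1}$$

A profile is an NE if no client can lower its loss by changing any or all parts of its strategy. It is *truthful* if all clients submit exactly what they collect. Every NE is individually rational, since a client may work alone and ignore the message.

With $S$ samples in total, no estimator has worst-case risk below $d\sigma^2/S$. Hence $\sum_il_i\ge L^*\triangleq2\sigma\sqrt{cdm}$. Equality holds if each client collects $n^*\triangleq\sigma\sqrt{d/(cm)}$ samples and uses the mean of all the data. The *ratio* of a profile is $\sum_il_i/L^*$. The *price of stability*, denoted PoS, is the infimum of the ratio over all mechanisms and all their NEs.

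**Assumption 2.1.** The number $n^*$ is a positive integer.

This assumption is in force throughout. Unless stated otherwise, we choose units in which $\sigma^2=mn^*$, so that $c=d/n^*$ and $L^*=2dm$. We write $x_i\triangleq N_i/n^*$. The mean of $xn^*$ samples has variance $m/x$ in each coordinate.

### 2.2 Merely monotone game: Regularization

Suppose the server shares all the data, and treat the sizes as real numbers. Truthful clients then have losses $d(x_i+m/\sum_jx_j)$. This combines the power-law payoff and the linear cost considered in [1]. The game mapping is the gradient of a convex function of $\sum_jx_j$, so it is merely monotone. The equilibria form the simplex $\sum_jx_j=\sqrt m$, and each has ratio $(m+1)/(2\sqrt m)$.

**Definition 2.2.** For $Z\sim\mathsf N(0,1)$ and $t\in\mathbb R$, let

$$\chi(t)\triangleq\mathbb E[Z-t\mid Z>t],\qquad V(t)\triangleq2\bar\Phi(t)\operatorname{Var}(Z\mid Z>t).$$

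Given a width $\tau>0$, define for $x,y>0$

$$\psi(x,y)\triangleq\frac{my}{x(x+y)}\,V\!\left(\frac{\tau}{\sqrt m}\sqrt{\frac{xy}{x+y}}\right),$$

and set $\psi(0,y)\triangleq\infty$.

The regularized participation game has losses and game mapping

$$l_i^\tau(x)\triangleq d\Big(x_i+\frac{m}{\sum_jx_j}+\psi\big(x_i,\textstyle\sum_{j\ne i}x_j\big)\Big),\qquad F(x)\triangleq\big(\nabla_{x_i}l_i^\tau(x)\big)_{i=1}^m. \tag{2}$$

We will choose $\tau$ so that, at $x=\mathbf 1$, the value of $\psi$ is $O(1/\ln m)$ while its slope cancels the incentive to collect less. On a box $[\underline x,\bar x]^m$, the NE-seeking update of [1] reads

$$x_{i,r+1}:=\Pi_{[\underline x,\bar x]}\big[x_{i,r}-\tilde\gamma F_i(x_r)\big]. \tag{3}$$

## 3 Algorithm outline

Algorithm 1 turns $\psi$ into an actual loss. A client learns the others' average only if its own report lies close to it. Otherwise it learns only on which side of its window the average lies.

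There are two variants. *Full clipping* treats every coordinate in this way. *Selective clipping* requires $d\ge6$ and forms $\lfloor d/6\rfloor$ disjoint blocks, each with five *trigger* coordinates and one *audit* coordinate. It uses $\varsigma\triangleq3-m/(m-1)\in[1,2)$ and the estimator $\theta^*$ of Lemma 4.3.

---

**Algorithm 1** Clipped federated averaging (`ClipFedAvg`)

1. **Input:** a threshold $t>0$ and the width $\tau:=tm/\sqrt{m-1}$.
2. Client $i$ collects $x_in^*$ samples with mean $X_i$ and submits them. The recommended size is $x_i=1$.
3. The server computes the mean $\hat X_i$ of client $i$'s submission and the mean $Y_i$ of all other submitted points. An empty mean is $0$.
4. The server selects a set $\mathcal J_i$ of coordinates.
   - *Full:* all coordinates.
   - *Selective:* each audit coordinate, with probability $\varsigma^{-5/2}\exp(-\|u\|^2/(2\varsigma))$, where $u\in\mathbb R^5$ is the trigger part of $Y_i$ in the same block.
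5. The server sends $\mathcal J_i$ and $A_i$, where $A_{ij}:=\Pi_{[\hat X_{ij}-\tau,\hat X_{ij}+\tau]}[Y_{ij}]$ for $j\in\mathcal J_i$, and $A_{ij}:=Y_{ij}$ otherwise.
6. Let $y:=\sum_{k\ne i}x_k$, $w:=y/(x_i+y)$ and $s^2:=m/x_i+m/y$. Client $i$ sets $\hat D:=A_i-X_i$. For each $j\in\mathcal J_i$ with $\hat D_j=\pm\tau$, it resets $\hat D_j:=\pm(\tau+s\chi(\tau/s))$.
7. Client $i$ outputs $h_i:=X_i+w\hat D$. In the selective variant, it first applies $\theta^*$ to the trigger part of each block of this vector.

---

Steps 3–5 are the mechanism. Steps 2, 6 and 7 are the recommended strategy, from which a client may deviate arbitrarily.

## 4 Equilibrium and convergence analysis

We first collect the properties of the regularizer.

**Lemma 4.1.** The following hold.

(i) $V$ is decreasing, it is convex on $[0,\infty)$, and $V(0)=1-2/\pi$. For $t\ge0$ and $u\in\mathbb R$, we have $V(t+u)+V(t-u)\ge2V(t)$.

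(ii) For $t\ge0$, we have $-V'(t)\ge tV(t)$ and $|V'(t)|+|V''(t)|\le C(1+t)\phi(t)$. As $t\to\infty$, $V(t)\sim2\phi(t)/t^3$.

(iii) $\psi_{xx}\ge2\psi/x^2>0$, and $\psi(x,y)\to\infty$ as $x\downarrow0$.

*Proof.* (i) We have $\chi=\phi/\bar\Phi-t$ and $V/2=\bar\Phi+t\phi-\phi^2/\bar\Phi$. Differentiating,

$$\chi'(t)=-\operatorname{Var}(Z\mid Z>t)\in(-1,0),\qquad V'=-2\phi\chi^2.$$

Both $\phi$ and $\chi$ decrease on $[0,\infty)$, which gives convexity. For $u>0$ we have $\phi(t-u)\ge\phi(t+u)$ and $\chi(t-u)>\chi(t+u)$. Hence the even function $u\mapsto V(t+u)+V(t-u)$ increases on $u>0$.

(ii) We have

$$tV(t)=2t\int_t^\infty\phi\chi^2\le2t\bar\Phi(t)\chi(t)^2\le-V'(t).$$

The other claims follow from $V'=-2\phi\chi^2$, $|\chi'|\le1$ and $\chi(t)\sim1/t$.

(iii) The argument of $V$ in $\psi$ is concave and increasing in $x$. Hence $f\triangleq x\psi$ is a product of two positive, convex, decreasing functions of $x$, and has the same three properties. Therefore $\psi_{xx}=2f/x^3-2f_x/x^2+f_{xx}/x\ge2\psi/x^2$. The limit follows from $V(0)>0$. ∎

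The next result shows that no report and no estimator can evade the regularizer.

**Lemma 4.2.** Suppose the clients other than $i$ truthfully submit $yn^*>0$ samples in total, and client $i$ collects $xn^*$ samples. Let $j$ be a non-trigger coordinate.

(i) If $x>0$ and client $i$ follows steps 2, 6 and 7, then $h_{ij}$ is unbiased and

$$\mathbb E_\mu(h_{ij}-\mu_j)^2=\frac m{x+y}+\mathbb P_\mu(j\in\mathcal J_i)\,\psi(x,y).$$

(ii) Give $\mu$ a prior under which $\mu_j\sim\mathsf N(0,\nu)$ is independent of the other coordinates, and let $\tilde x\triangleq x+m/\nu$. For every submission rule and every estimator,

$$\mathbb E(h_{ij}-\mu_j)^2\ge\frac m{\tilde x+y}+\mathbb P(j\in\mathcal J_i)\,\psi(\tilde x,y).$$

*Proof.* (i) The difference $D\triangleq Y_{ij}-X_{ij}\sim\mathsf N(0,s^2)$ is independent of the pooled mean $X_{ij}+wD$, which has variance $m/(x+y)$. Both are independent of $\mathcal J_i$. The estimate $h_{ij}$ is the pooled mean plus $w(\hat D_j-D)$.

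If $j\notin\mathcal J_i$, then $\hat D_j=D$. Otherwise $\hat D_j$ is the conditional mean of $D$ given $\Pi_{[-\tau,\tau]}[D]$, and $\mathbb E(\hat D_j-D)^2=s^2V(\tau/s)$. Finally, $w^2s^2V(\tau/s)=\psi(x,y)$.

(ii) Condition on client $i$'s samples and private randomness, on the others' data in all coordinates except $j$, and on $\mathcal J_i$. This fixes the submission and all of the message except $A_{ij}$. Conditionally, $\mu_j\sim\mathsf N(\tilde X,m/\tilde x)$ for a known $\tilde X$. Define $\tilde w,\tilde s$ as in step 6, with $\tilde x$ in place of $x_i$. Then

$$D\triangleq Y_{ij}-\tilde X\sim\mathsf N(0,\tilde s^2),\qquad \mu_j=\tilde X+\tilde wD+\zeta,$$

where $\zeta\sim\mathsf N(0,m/(\tilde x+y))$ is independent of $D$. The term $\zeta$ contributes $m/(\tilde x+y)$ to the error.

If $j\in\mathcal J_i$, the client sees only the projection of $D$ onto $[u-\tau,u+\tau]$, where $u=\hat X_{ij}-\tilde X$. By Lemma 4.1(i), its additional error is at least

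$$\frac{\tilde w^2\tilde s^2}{2}\left[V\Big(\frac{\tau+u}{\tilde s}\Big)+V\Big(\frac{\tau-u}{\tilde s}\Big)\right]\ge\psi(\tilde x,y).\qquad∎$$

The last preliminary result concerns the estimation of $\theta\in\mathbb R^5$ from $T\sim\mathsf N(\theta,I)$. Let $B(\pi)$ be the Bayes risk of a prior $\pi$ under squared error, and let $\alpha(\theta)\triangleq3^{-5/2}e^{-\|\theta\|^2/6}$.

**Lemma 4.3.** There exist absolute constants $Q^*,c_0>0$ and an estimator $\theta^*$ such that the following hold.

(i) $\mathbb E_\theta\|\theta^*(T)-\theta\|^2+Q^*\alpha(\theta)\le5$ for all $\theta$.

(ii) For all $Q\ge Q^*$,

$$\Lambda(Q)\triangleq\sup_\pi\Big\{B(\pi)+Q\int\alpha\,d\pi\Big\}\ge5+c_0(Q-Q^*),$$

where the supremum is over compactly supported priors.

The proof is in the Appendix.

### 4.1 Main results (Full clipping and the lower bound)

Let $t_m>0$ be a solution of

$$(m+1)V(t)-\tfrac{m-1}{2}\,tV'(t)=1. \tag{4}$$

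A solution exists because the left side is at least $3(1-2/\pi)>1$ at $t=0$ and tends to $0$ as $t\to\infty$.

**Theorem 4.4 (Full clipping, any dimension).** Consider Algorithm 1 with full clipping and $t=t_m$.

(i) [Incentives] For all $m\ge2$, the recommended profile is a truthful NE.

(ii) [Efficiency bound] Its ratio is

$$1+\frac{m-1}{2}V(t_m)<1+\frac1{2+t_m^2},$$

and $t_m^2\sim2\ln m$ as $m\to\infty$.

(iii) [Convergence of participation] Fix $0<\underline x<1<\bar x$. For all sufficiently large $m$, the mapping $F$ is $\lambda_F$-strongly monotone and $L_F$-Lipschitz on $[\underline x,\bar x]^m$, for some $\lambda_F,L_F>0$. If $0<\tilde\gamma\le\lambda_F/L_F^2$, then from any starting point in this box the update (3) satisfies

$$\|x_r-\mathbf 1\|\le(1-\lambda_F\tilde\gamma/2)^r\|x_0-\mathbf 1\|.$$

**Theorem 4.5 (Lower bound, scalar mean).** Let $d=1$.

(i) [All mechanisms] There are absolute constants $c_1,m_1>0$ such that, if $m\ge m_1$ and $n^*\ge8\ln m$, every NE of every mechanism has ratio at least $1+c_1/\ln m$. Consequently,

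$$\mathrm{PoS}=1+\Theta(1/\ln m).$$

(ii) [Unbiased equilibria] If $m\to\infty$ and $n^*/\ln m\to\infty$, every NE with unbiased estimators has ratio at least $1+(1-o(1))/(2\ln m)$. Full clipping attains this bound.

**Remark 4.6.** The lower bound does not assume symmetry or truthfulness. Some condition on $n^*$ is necessary. If $n^*=1$, the only way to collect less is to collect nothing, which gives infinite loss under full clipping. Letting $\tau\to\infty$ then shows that $\mathrm{PoS}=1$.

### 4.2 Main results (Selective clipping)

**Theorem 4.7 (Exact efficiency).** There is an absolute constant $m_0$ such that the following holds for all $m\ge m_0$, all $d\ge6$ and all $n^*$. Let $t$ solve $(m-1)V(t)=Q^*$. Under selective clipping, the recommended profile is a truthful NE with ratio exactly one.

**Remark 4.8.** Ratio one cannot be attained if $d\le2$, $m\ge3$ and $n^*\ge2$. In these dimensions the pooled mean is admissible [19], so it is the unique minimax estimator, and a profile of ratio one must use it. Some client has $N_i\ge2$. Let $p_i=N_i/\sum_jN_j$ and $\delta=1/N_i$. This client can collect one sample fewer and pad its data as in the proof of Lemma 4.9. That saves $dmp_i\delta$ and raises its risk by only $dp_i\delta/(1-\delta)$.

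### 4.3 Analysis

**Proof of Theorem 4.4.** (i) Apply Lemma 4.2(ii) to all coordinates under the prior $\mathsf N(0,\nu I)$, and let $\nu\to\infty$. Worst-case risk is at least Bayes risk. Together with Lemma 4.2(i), this shows that (2) is exactly the least loss available to client $i$ at the given sizes when the others are truthful.

It therefore suffices to show that $x=1$ minimizes

$$P(x)\triangleq x+\frac m{x+m-1}+\frac{m(m-1)}{x(x+m-1)}V\Big(t\sqrt{\tfrac{mx}{x+m-1}}\Big).$$

This function is convex by Lemma 4.1(iii), and by (4),

$$P'(1)=\tfrac{m-1}{m}\Big[1-(m+1)V(t)+\tfrac{m-1}2tV'(t)\Big]=0.$$

(ii) The ratio is $P(1)/2=1+(m-1)V(t_m)/2$. By (4) and Lemma 4.1(ii),

$$1>(m-1)V(t_m)(1+t_m^2/2),$$

which gives the bound. Since $V(t_m)\le1/(m+1)$, we have $t_m\to\infty$. By Lemma 4.1(ii), the left side of (4) is then $m\exp(-t_m^2/2+O(\ln t_m))$. Hence $t_m^2\sim2\ln m$.

(iii) The Jacobian of $F/d$ is

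$$\kappa\mathbf 1\mathbf 1^\top+\operatorname{diag}(D_i)+u\mathbf 1^\top.$$

Here $\kappa=2m/(\sum_jx_j)^3\ge2\bar x^{-3}m^{-2}$, while $u_i=\psi_{xy}$ and $D_i=\psi_{xx}-\psi_{xy}$ are evaluated at $(x_i,\sum_{j\ne i}x_j)$.

Write $\psi=mx^{-2}\Gamma(\omega)$, with $\omega=xy/(x+y)$ and $\Gamma(\omega)=\omega V(\tau\sqrt{\omega/m})$. Uniformly on the box,

$$\omega=x+O(1/m),\qquad 0\le\omega_x\le1,\qquad \omega_y,\ \omega_{xy}=O(m^{-2}).$$

Since $\tau^2/m\sim2\ln m$, Lemma 4.1(ii) gives $\Gamma=m^{-x+o(1)}$ and $|\Gamma'|+|\Gamma''|\le m^{-x+o(1)}$. With Lemma 4.1(iii), we obtain

$$|u_i|\le m^{-1-x_i+o(1)},\qquad D_i\ge m^{1-x_i-o(1)},\qquad \sum_i\frac{u_i^2}{D_i}\le m^{-2-\underline x+o(1)}=o(\kappa).$$

Completing the square and using Cauchy–Schwarz, for large $m$ and any $v\in\mathbb R^m$,

$$\sum_iD_iv_i^2+\kappa(\mathbf 1^\top v)^2+(u^\top v)(\mathbf 1^\top v)\ \ge\ \sum_iD_iv_i^2-\frac{(u^\top v)^2}{4\kappa}\ \ge\ \frac12\sum_iD_iv_i^2.$$

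Thus $F$ is strongly monotone. It is smooth on the box, and $F(\mathbf 1)=0$ by part (i). As in [1], nonexpansiveness of the projection gives

$$\|x_{r+1}-\mathbf 1\|^2\le(1-2\lambda_F\tilde\gamma+L_F^2\tilde\gamma^2)\|x_r-\mathbf 1\|^2,$$

and the rate follows. ∎

For the lower bound, let $d=1$ and fix any mechanism and any NE. All losses are finite, because a client can work alone. Hence $S\triangleq\sum_iN_i\ge1$. *Until the end of the proof of Theorem 4.5, we use units in which $\sigma^2=S$.* Let $T\sim\mathsf N(\mu,1)$ be the mean of all collected samples, and let $W\triangleq T-\mu$ and $p_i\triangleq N_i/S$. Write client $i$'s worst-case risk as $1+\eta_i$, where $\eta_i\ge0$. Expectations refer to the equilibrium at a fixed $\mu$.

**Lemma 4.9.** Let $T+G$ be an estimator of finite risk that client $i$ can compute in equilibrium, and suppose $p\triangleq p_i>0$. Let $z\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$, with $\delta N_i$ an integer. Then client $i$ has a strategy that collects $(1-\delta)N_i$ samples and has, at every $\mu$, risk at most

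$$1+2\mathbb E[WG]+\big(e^{\delta z^2/2}+\epsilon\big)\mathbb E[G^2]+2\delta p+\frac C\epsilon\Big(\delta^2+\frac zp\,e^{-(1-\delta)z^2/2}\Big). \tag{5}$$

*Proof.* Let $X$ be the mean of the smaller sample. The client draws independent $e_1,\dots,e_{N_i}\sim\mathsf N(0,\sigma^2)$, with average $\bar e$, and forms the padded sample $(X+e_k-\bar e)_{k\le N_i}$. It runs its equilibrium strategy on this sample and computes $T+G$. It then projects the result onto $[X-z/\sqrt p,\,X+z/\sqrt p]$.

A true sample has the same representation. The only change is that $Z\triangleq\sqrt p\,(X-\mu)$ now has variance $1/(1-\delta)$ instead of $1$. The law of the whole play therefore has density

$$L=\sqrt{1-\delta}\;e^{\delta Z^2/2}$$

with respect to its equilibrium law.

On $E\triangleq\{|Z|\le z\}$ the interval contains $\mu$, so the projection does not increase the error. Off $E$ the error is at most $2|Z|/\sqrt p$. The risk is thus at most

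$$\mathbb E[(W+G)^2L\mathbf 1_E]+\frac4p\,\mathbb E[Z^2L\mathbf 1_{E^c}].$$

The second term is at most $C(z/p)e^{-(1-\delta)z^2/2}$. For the first term, use $L\mathbf 1_E\le e^{\delta z^2/2}$ and apply Young's inequality to $2WG(L\mathbf 1_E-1)$. This bounds it by

$$\mathbb E[W^2L]+2\mathbb E[WG]+\big(e^{\delta z^2/2}+\epsilon\big)\mathbb E[G^2]+\epsilon^{-1}\mathbb E[W^2(L\mathbf 1_E-1)^2].$$

Since $\mathbb E[W^2\mid Z]=pZ^2+1-p$, we have $\mathbb E[W^2L]=1+p\delta/(1-\delta)\le1+2\delta p$. Differentiating $L$ in $\delta$ gives $|L-1|\le\delta(1+Z^2)e^{Z^2/8}$. Hence

$$\mathbb E[W^2(L\mathbf 1_E-1)^2]\le C\delta^2+Cze^{-z^2/2},$$

and (5) follows. ∎

The choice $G=h_i-T$ does not suffice for general mechanisms. A mechanism can hide a large value of $\mathbb E[G^2]$ at means where the estimator is superefficient. The client can respond by amplifying the bias of its estimator.

**Lemma 4.10.** There is an absolute constant $K$ with the following property. For each client $i$ there is a function $\beta:\mathbb R\to\mathbb R$ such that $G\triangleq h_i+\beta(h_i)-T$ satisfies

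$$2\mathbb E[WG]+6\mathbb E[G^2]\le K\eta_i\qquad\text{for all }\mu.$$

*Proof.* Drop the index $i$. Let $g\triangleq h-T$, $b(\mu)\triangleq\mathbb E[g]$ and $q(\mu)\triangleq\mathbb E[g^2]$. The function $q$ is bounded. Since $T$ is sufficient, $q=\phi*u$, where $u(t)\triangleq\mathbb E[g^2\mid T=t]\ge0$ does not depend on $\mu$. Differentiation under the integral gives $b'=\mathbb E[Wg]$, which is also bounded. The risk of $h$ is $1+2b'+q$, so

$$2b'\le\eta-q\le\eta-b^2. \tag{6}$$

If $b<-\sqrt\eta$ at some point, (6) forces $b$ to reach $-\infty$ at a finite point to the right. If $b>\sqrt\eta$ at some point, it forces $b$ to reach $+\infty$ at a finite point to the left. Hence $|b|\le\sqrt\eta$.

Let $\kappa\triangleq12\sqrt3$ and $\beta\triangleq\kappa\,\phi*b$. Both $|\beta|$ and $|\beta'|$ are at most $\kappa\sqrt\eta$. By (6) and the pointwise inequality $\phi*\phi*\phi\ge\phi/\sqrt3$,

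$$2\mathbb E[W\beta(T)]=\kappa\,\phi*\phi*(2b')\le\kappa(\eta-\phi*\phi*\phi*u)\le\kappa\eta-12q.$$

Moreover,

$$2\mathbb E[W(\beta(h)-\beta(T))]\le2\kappa\sqrt{\eta q}\le q+\kappa^2\eta.$$

Adding these two bounds to (6) yields $2\mathbb E[WG]\le(1+\kappa+\kappa^2)\eta-12q$. Finally, $6\mathbb E[G^2]\le12q+12\kappa^2\eta$. Take $K=1+\kappa+13\kappa^2$. ∎

**Proof of Theorem 4.5.** Let $\vartheta\triangleq S/(mn^*)$ and $\bar\eta\triangleq\frac1m\sum_i\eta_i$. In the present units, client $i$ pays $\vartheta^2mp_i$ for its samples, and $L^*=2\vartheta m$. The ratio is therefore

$$\frac{1+\bar\eta+\vartheta^2}{2\vartheta}.$$

It exceeds $5/4$ if $\vartheta<1/2$, so we may assume $\vartheta\ge1/2$. By the AM–GM inequality,

$$\bar\eta\ge\zeta\vartheta^2\quad\Longrightarrow\quad\text{ratio}\ge\sqrt{1+\zeta}. \tag{7}$$

Fix $\gamma\in(0,1/2]$ and $\epsilon\in(0,1]$. Call client $i$ *large* if $p_i\ge\gamma/m$. The large clients have total weight at least $1-\gamma$. For a large client, apply Lemma 4.9 with $z^2=2(1+\gamma)\ln m$ and $\delta=\Theta(1/\ln m)$.

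The deviation saves $\delta\vartheta^2mp_i\ge\gamma\delta/4$. The last two terms of (5) are a uniformly vanishing fraction of this saving, since

$$(z/p_i)e^{-(1-\delta)z^2/2}=O(m^{-\gamma}\sqrt{\ln m}).$$

The NE condition thus gives

$$\eta_i+(1-o(1))\,\delta\vartheta^2mp_i\le\sup_\mu\Big\{2\mathbb E[WG]+\big(e^{\delta z^2/2}+\epsilon\big)\mathbb E[G^2]\Big\}. \tag{8}$$

(i) Take $\gamma=1/2$ and $\epsilon=1$. A large client has $N_i\ge n^*/4\ge2\ln m$. We can therefore choose $\delta\in[1/(2\ln m),1/\ln m]$ with $\delta N_i$ an integer. Then $e^{\delta z^2/2}+\epsilon\le e^{3/2}+1<6$. With $G$ from Lemma 4.10, (8) gives, for large $m$,

$$K\eta_i\ge\frac{\vartheta^2mp_i}{4\ln m}.$$

Summing over the large clients yields $\bar\eta\ge\vartheta^2/(8K\ln m)$. Now apply (7). The matching upper bound is Theorem 4.4.

(ii) Take $G=h_i-T$. Unbiasedness gives $\mathbb E[WG]=b'=0$ and $\mathbb E[G^2]\le\eta_i$. Take $\epsilon=\gamma^2$ and $\delta=(\gamma+o(1))/\ln m$, which is possible since $n^*/\ln m\to\infty$. By (8),

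$$\eta_i\ge\frac{\gamma-o(1)}{e^{\gamma+\gamma^2}-1+\gamma^2}\cdot\frac{\vartheta^2mp_i}{\ln m}.$$

Sum over the large clients and apply (7). Letting $m\to\infty$ and then $\gamma\to0$ proves the bound. The estimators under full clipping are unbiased by Lemma 4.2(i), so Theorem 4.4 shows that the bound is attained. ∎

**Proof of Theorem 4.7.** We return to the units $\sigma^2=mn^*$. For large $m$, the equation $(m-1)V(t)=Q^*$ has a positive solution, and this solution tends to infinity. Choose $m_0$ so that $c_0Q^*t^2\ge44$ for all $m\ge m_0$. Note that $\psi(1,m-1)=Q^*$.

Suppose the others follow the recommendation. Let $\theta$ be the trigger part of $\mu$ in some block. The trigger part of $Y_i$ has law $\mathsf N(\theta,\frac m{m-1}I)$. Since $\varsigma+\frac m{m-1}=3$, Gaussian convolution shows that the audit coordinate is selected with probability $\alpha(\theta)$. Client $i$ cannot influence this selection.

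*Recommended strategy.* The pooled mean has unit variance in each coordinate. By Lemmas 4.2(i) and 4.3(i), the risk in a block is

$$\mathbb E_\theta\|\theta^*(T)-\theta\|^2+1+Q^*\alpha(\theta)\le6.$$

Each coordinate outside the blocks has risk $1$. Every client therefore has loss at most $2d$, so the ratio is one.

*Deviations with $x\ge1$.* Even with all the data, the loss is at least $d(x+m/(x+m-1))\ge2d$.

*Deviations with $0<x<1$.* By Lemma 4.1(ii), $u\mapsto V(u)e^{u^2/2}$ is nonincreasing on $[0,\infty)$. Also $1-\frac{mx}{x+m-1}\ge\frac{1-x}2$. Hence

$$\psi(x,m-1)\ge(m-1)V(t)\,e^{t^2(1-x)/4}\ge Q^*+\tfrac14Q^*t^2(1-x). \tag{9}$$

Use a product prior, with a compactly supported $\pi$ on each trigger part and $\mathsf N(0,\nu)$ on every other coordinate. The pooled mean now has variance at least one, so each trigger part has Bayes risk at least $B(\pi)$. Apply Lemma 4.2(ii) to the other coordinates and let $\nu\to\infty$. Whatever the submission rule and the estimator, the worst-case risk is at least

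$$d+\lfloor d/6\rfloor\Big(B(\pi)-5+\psi(x,m-1)\int\alpha\,d\pi\Big).$$

Take the supremum over $\pi$, and use Lemma 4.3(ii), (9) and $\lfloor d/6\rfloor\ge d/11$. The risk is at least

$$d+\frac{d\,c_0Q^*t^2}{44}(1-x)\ge d+d(1-x).$$

Adding the cost $dx$ gives a loss of at least $2d$. For $x=0$, the same priors show that the risk is infinite. ∎

## 5 Conclusions

A server without payments can enforce a vanishing regularizer on a data participation game by clipping the federated average. This lowers the price of stability of collaborative normal mean estimation from the known bound 2 to $1+O(1/\ln m)$. That order is optimal for a scalar mean, and for $d\ge6$ and large $m$ there is no loss at all. The last result relies on the worst-case risk in (1), and our proof does not give a numerical value for $m_0$. We have not determined the optimal order for $2\le d\le5$, or the optimal constant for $d=1$ when biased estimators are allowed.

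## APPENDIX

**Proof of Lemma 4.3.** Write $R(\theta,\hat\theta)$ for the risk of an estimator $\hat\theta$, and define $\Lambda(Q)$ as in the lemma for all $Q\ge0$.

*Choice of $Q^*$.* The function $\Lambda$ is nondecreasing, 1-Lipschitz and unbounded. Uniform priors on growing cubes give $\Lambda(0)=5$. The James–Stein estimator [15] has risk $5-9\mathbb E_\theta\|T\|^{-2}$. By Jensen's inequality, this is at most

$$5-\frac9{5+\|\theta\|^2}\le5-\alpha(\theta).$$

Hence $\Lambda(1)=5$, and $Q^*\triangleq\max\{Q:\Lambda(Q)=5\}$ lies in $[1,\infty)$.

*Least favorable priors on a ball.* Fix $Q$ and a closed ball. The functional $B(\pi)+Q\int\alpha\,d\pi$ is upper semicontinuous on the weakly compact set of priors on this ball. Let $\pi$ be a maximizer, with value $v$ and posterior mean $\hat\theta$. We claim that

$$R(\theta,\hat\theta)+Q\alpha(\theta)\le v\ \text{ on the ball, with equality $\pi$-almost everywhere.} \tag{10}$$

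Let $\hat\theta_\epsilon$ be the posterior mean for the mixture that gives weight $1-\epsilon$ to $\pi$ and weight $\epsilon$ to the point $\theta$. By maximality,

$$v\ge(1-\epsilon)v+\epsilon\big(R(\theta,\hat\theta_\epsilon)+Q\alpha(\theta)\big).$$

As $\epsilon\to0$, $\hat\theta_\epsilon\to\hat\theta$ pointwise, and Fatou's lemma gives the inequality in (10). Integrating against $\pi$ gives the equality.

(i) Apply (10) with $Q=Q^*$ to the centered balls of radius $1,2,\dots$, for which $v\le5$. The resulting estimators are bounded in $L^2(\mathsf N(0,I))$. By weak compactness and Mazur's lemma, convex combinations of estimators with indices tending to infinity converge in $L^2$. Along a subsequence they converge almost everywhere to some $\theta^*$. Convexity of the risk and Fatou's lemma give (i) at every $\theta$.

(ii) For each $Q\in(Q^*,Q^*+1]$, choose a ball on which $v>5$, and let $\pi_Q$ be a maximizer. It suffices to prove that

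$$c_0\triangleq\inf_Q\int\alpha\,d\pi_Q>0.$$

Indeed, testing with $\pi_Q$ then gives $\Lambda(Q')\ge5+c_0(Q'-Q)$ for all $Q'\ge Q$, and we let $Q\downarrow Q^*$.

Suppose instead that $\int\alpha\,d\pi\to0$ along a sequence of these priors. By (10), $5-R(\theta,\hat\theta)\le Q\alpha(\theta)$ holds $\pi$-almost everywhere. Therefore

$$J\triangleq5-B(\pi)\to0,\qquad H\triangleq\int\|\theta\|^2\big(5-R(\theta,\hat\theta)\big)\,d\pi\le o(1). \tag{11}$$

The second bound uses Cauchy–Schwarz and the boundedness of $\|\theta\|^4\alpha(\theta)$. We will show that $J\to0$ forces $H\ge5-o(1)$.

Let $\theta\sim\pi$, and let $f$ be the marginal density of $T$. Put

$$\rho\triangleq\hat\theta-T,\qquad \xi\triangleq\theta-\hat\theta,\qquad \Sigma\triangleq\mathbb E[\xi\xi^\top\mid T].$$

Differentiating the posterior in $T$ gives

$$\rho=\nabla\ln f,\qquad\nabla\rho=\Sigma-I,\qquad\partial_k\Sigma_{jk}=\mathbb E[\xi_j\xi_k^2\mid T].$$

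The vector $\theta-T=\xi+\rho$ is standard normal, and $\rho$ is its conditional mean given $T$. Thus $\mathbb E\|\rho\|^2=J$ and $\mathbb E\|\xi\|^6\le C$. In particular,

$$\big|\mathbb E[\|\xi\|^2\rho^\top\xi]\big|\le C\sqrt J.$$

Since $\pi$ has compact support, we may integrate by parts against $f$. This gives $\mathbb E[T^\top\rho]=-5$ and

$$\mathbb E\|\Sigma-I\|_F^2=-\mathbb E[\rho^\top(\Sigma-I)\rho]-\mathbb E[\|\xi\|^2\rho^\top\xi]\le J+C\sqrt J=o(1),$$

where $\|\cdot\|_F$ is the Frobenius norm.

Let $a^2\triangleq\mathbb E[\|\hat\theta\|^2\|\rho\|^2]$. Since $\mathbb E[\hat\theta^\top\rho]=J-5$, we have $a\ge5-J$. Using $\mathbb E[\xi\mid T]=0$ and Cauchy–Schwarz,

$$\begin{aligned}
H&=\mathbb E\big[\|\hat\theta+\xi\|^2(\|\rho\|^2+2\rho^\top\xi)\big]\\
&\ge a^2+4\mathbb E[\hat\theta^\top\rho]+4\mathbb E[\hat\theta^\top(\Sigma-I)\rho]+2\mathbb E[\|\xi\|^2\rho^\top\xi]\\
&\ge a^2-20-o(1)\,a-o(1)\\
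&\ge5-o(1).
\end{aligned}$$

This contradicts (11), so $c_0>0$. ∎
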